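# Left-Stochastic Decompositions of Radial Kernels: The Gaussian Is the Exception

Claude

*Autonomous unpublished manuscript*

**Abstract**

Left-stochastic decomposition (LSD) writes a similarity matrix as $cK=P^TP$, where the columns of $P$ are cluster probabilities. When $K$ has unit diagonal, the scale $c$ measures how confidently samples are assigned to clusters. We ask which kernels have exact LSDs at a scale that does not depend on the data. We answer this for mixtures of Gaussian kernels, under a mild summability condition: in every dimension, all of them do except the Gaussian kernel itself. The Laplace, Matérn and Cauchy kernels, and every mixture of two different Gaussians, are multiples of the inner product kernel of one countable partition of unity on $\mathbb R^d$. For the Gaussian kernel, the scale on a ball of radius $L$ is $O((\log L)^{-d/2})$. We also show that some summability condition is necessary, and that the scale always decays at least exponentially with the dimension.

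**Keywords:** clustering, left-stochastic decomposition, completely positive, radial kernel, partition of unity

## 1. Introduction

A soft clustering gives each sample a probability vector over clusters. Arora et al. (2013) proposed recovering these vectors from a similarity matrix $K\in\mathbb R^{n\times n}$ through the model

$$cK=P^TP,\qquad P\ge0,\qquad P^T\mathbf 1_k=\mathbf 1_n, \tag{1}$$

and called $K$ *LSDable* when (1) holds exactly. They computed $c$ for LSDable matrices of rank $k$, and they applied the model to Euclidean data through the Gaussian (RBF) kernel. Nie et al. (2022) later studied LSDability of the linear kernel under translations of the data.

The Gaussian kernel looks well suited to (1), because it is an average of non-negative products. If $\gamma_{t,u}$ is the normal density on $\mathbb R^d$ with mean $u$ and covariance $tI$, then

$$e^{-|x-y|^2/4t}=(4\pi t)^{d/2}\int\gamma_{t,u}(x)\gamma_{t,u}(y)\,du. \tag{2}$$

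Up to a change of measure, these are the positive random features of Choromanski et al. (2021). However, (2) uses a continuum of clusters, each of probability zero.

This paper asks whether a radial kernel can be reproduced exactly by clusters whose probabilities do not vanish as the data set grows. Section 1.1 makes the question precise, and Section 2 answers it. The construction behind the main result is described in Section 3. Open questions are collected in Section 4.

### 1.1 Left-Stochastic Decomposition of a Kernel

**Input $\kappa$:** We consider kernels

$$\kappa(x,y)=\int e^{-|x-y|^2/4t}\,\mu(dt), \tag{3}$$

where $\mu$ is a probability measure on $(0,\infty)$. These are exactly the continuous radial kernels that have unit diagonal, vanish at infinity, and are positive definite in every dimension (Schoenberg, 1938). The kernel is *Gaussian* if $\mu$ is a point mass. For $j\in\mathbb Z$, let $\mu_j=\mu((4^j,4^{j+1}])$.

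**LSD on $X$:** An LSD of $\kappa$ on $X\subseteq\mathbb R^d$ with scale $c>0$ is a finite or countable family of functions $p_a:X\to[0,1]$ such that

$$\sum_ap_a(x)=1,\qquad \sum_ap_a(x)p_a(y)=c\,\kappa(x,y)\qquad(x,y\in X).$$

**Attainable scale:** For finite $X$, let $c(X)$ be the supremum of the scales of LSDs with finitely many clusters. This is the best scale in (1) when $k$ is free. For infinite $X$, let $c(X)$ be the infimum of $c(Y)$ over finite $Y\subseteq X$.

Taking $x=y$ gives $c=\sum_ap_a(x)^2$, and hence

$$c\le\max_ap_a(x)\le\sqrt c. \tag{4}$$

The scale therefore controls the probability of the cluster to which LSD clustering assigns each sample. Our question is whether $c(\mathbb R^d)>0$.

### 1.2 Relation Between Finite and Infinite Decompositions

Each individual kernel matrix is LSDable once there are enough clusters, so only the scale is at issue.

**Proposition 1 (Finite Data Sets)** *(a) If $X$ is finite, then $c(X)>0$. (b) If $\kappa$ has an LSD on $X$ with scale $c$, then $c(X)\ge c$. (c) If $0<c<c(X)$, there is a continuous map $p$ from the closure of $X$ to $\ell_2$ with*

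$$p(x)\ge0,\qquad\|p(x)\|_1\le1,\qquad\langle p(x),p(y)\rangle=c\,\kappa(x,y). \tag{5}$$

## 2. Theory

We first state the classification, and then three upper bounds on the scale. The appendices contain the proofs.

### 2.1 Kernels with a Data-Independent Scale

We use the summability condition

$$\sum_{j\in\mathbb Z}(1+|j|)^{(d+1)/2}\sqrt{\mu_j}<\infty. \tag{6}$$

At distance $2^j$, both $\kappa$ and $1-\kappa$ are at least a constant times $\mu_j$. So (6) holds whenever $\kappa$ is Hölder continuous and decays at some polynomial rate.

**Theorem 2 (Classification)** *Let $d\ge1$, and let $\kappa$ satisfy (3) and (6). The following are equivalent:*

*(i) $\kappa$ is not Gaussian;*

*(ii) $\kappa$ has an LSD on all of $\mathbb R^d$;*

*(iii) $c(\mathbb R^d)>0$.*

The theorem gives an LSD for every Matérn kernel, for $(1+r^2)^{-\alpha}$ with $\alpha>0$, and for $e^{-r^\alpha}$ with $0<\alpha<2$, where $r=|x-y|$. It also gives one for

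$$(1-\eta)e^{-r^2}+\eta e^{-(1+\eta)r^2},$$

however small $\eta>0$ is. Thus neither analyticity nor fast decay explains the failure of the Gaussian.

### 2.2 Scale of the Gaussian Kernel

On bounded sets the Gaussian kernel does have countable non-negative factorizations (Likhosherstov et al., 2022). The next result limits the scale of any that are left-stochastic.

**Theorem 3 (Gaussian Scale Bound)** *Let $\kappa(x,y)=e^{-|x-y|^2/2}$. If the closure of $X\subseteq\mathbb R^d$ contains a ball of radius $L\ge3$, then $c(X)\le C_d(\log L)^{-d/2}$.*

For example, draw samples independently from a distribution with full support in $\mathbb R^d$. By (4) and Theorem 3, the largest entry of any exact LSD of their Gaussian kernel matrix tends to zero almost surely. For every other kernel in Theorem 2, each sample can keep a fixed positive probability on its assigned cluster, whatever the data are.

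### 2.3 Necessity of a Summability Condition

Up to its polynomial weight, condition (6) is necessary.

**Theorem 4 (Bandwidth Bound)** *For every kernel (3), $c(\mathbb R^d)\le C\big(\sum_j\sqrt{\mu_j}\big)^{-2}$, where $C$ is an absolute constant.*

In particular, $c(\mathbb R^d)=0$ if $\mu_j$ is proportional to $j^{-2}$ for $j\ge1$.

### 2.4 Dependence on the Dimension

No kernel in the class has a scale that works in all dimensions.

**Theorem 5 (Dimension Bound)** *For every kernel (3) there are $r,C>0$ such that $c(\{0,r\}^d)\le C\,2^{-d/100}$ for all $d$.*

## 3. Constructing an LSD

Write $f^{\otimes2}$ for the kernel $f(x)f(y)$. We say that a kernel $A$ has a *factorization with sum $S$* if there are countably many functions $f_a\ge0$ with

$$A=\sum_af_a^{\otimes2},\qquad S=\sum_af_a.$$

Factorizations can be added. An LSD with scale $c$ amounts to a factorization of $\kappa$ with constant sum $c^{-1/2}$.

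For every $T\ge1$ there are finitely many $\theta_i\ge0$ with $\sum\theta_i^2=1$ and $\sum\theta_i=T$. Replacing a factor $f$ by the factors $\theta_if$ preserves the kernel and adds $(T-1)f$ to the sum. We call this *splitting*.

### 3.1 Step 1: Approximate the Wide Components from Below

We divide the Gaussians in (3) into wide and narrow ones. The wide ones are replaced by lattice sums, leaving a small error that is entrywise non-negative.

**Lemma 6 (Approximation from Below)** *Let $W(u,v)=\int e^{-s|u-v|^2}\omega(ds)$, where $\omega$ is a finite measure on $(0,s_*]$. Suppose that the masses $\omega_j=\omega((2^{-j}s_*,2^{1-j}s_*])$ satisfy $\sum_{j\ge1}j^{(d+1)/2}\sqrt{\omega_j}<\infty$. Then for each $\eta>0$ there is a kernel $W_0$, having a factorization with continuous factors and bounded sum, such that*

$$0\le W-W_0\le\eta(1+|u-v|)^{-12d}.$$

### 3.2 Step 2: Discretize the Remainder

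The narrow components absorb this error. Together they form an integral of kernels $\gamma_{t,u}^{\otimes2}$ and $(\gamma_{t,u}+\gamma_{t,v})^{\otimes2}$. This adapts the proof that non-negative diagonally dominant symmetric matrices are completely positive (Kaykobad, 1987). We then discretize the integral exactly, using factors that are only slightly negative.

Let $\Phi$ be a positive function and $\varepsilon>0$. We call $A$ *$(M,\varepsilon)$-controlled by $\Phi$* if $A=\sum_ig_i^{\otimes2}$ for countably many real functions $g_i$, and there are numbers $0<\beta_i\le\alpha_i$ with

$$\sum_i|g_i|\le M\Phi,\quad-\beta_i\Phi\le g_i\le\alpha_i\Phi,\quad\sum_i\alpha_i<\infty,\quad\sum_i\sqrt{\alpha_i\beta_i}\le\varepsilon.$$

**Lemma 7 (Exact Discretization)** *Let $\Theta\subset\mathbb R^q$ be a compact box with a complex neighborhood $U$. Suppose that, for each $x$, the function $\theta\mapsto f_\theta(x)$ is holomorphic on $U$, has modulus at most $\Phi(x)$ there, and is non-negative on $\Theta$. Let $\nu$ be a measure on $\Theta$ of mass at most $m$, where $m>0$. Then for every integer $N\ge1$, the kernel $\int f_\theta^{\otimes2}d\nu$ is*

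$$\big(C\sqrt m\,N^{q/2},\ C\sqrt m\,e^{-\sigma N}\big)\text{-controlled by }\Phi,$$

*where $C,\sigma>0$ depend only on $\Theta$ and $U$.*

### 3.3 Step 3: Enforce the Non-negativity and Left-Stochastic Constraints

A small multiple of $\Phi^{\otimes2}$ repairs the signs and also lets us prescribe the sum.

**Lemma 8 (Repair)** *If $A$ is $(M,\varepsilon)$-controlled by $\Phi$, then $A+2\varepsilon^2\Phi^{\otimes2}$ has a factorization with sum exactly $(M+4\varepsilon)\Phi$.*

The added kernels are subtracted in advance from the error of Step 1. For this to be possible, the functions $\Phi$ must be wider than the narrow components and narrower than some wide component. A single Gaussian leaves no room for them.

### 3.4 Related Kernel Expansions

The closest constructions known to us each meet some of the LSD constraints. Bachmayr et al. (2018) expand Matérn kernels on bounded domains in wavelets whose absolute values have bounded sum, but these wavelets change sign. So do the explicit expansions of Tronarp and Karvonen (2024). The Schauder expansion of the Brownian bridge is non-negative with bounded sum, and is specific to that kernel on an interval. The discrete Gaussian features of Likhosherstov et al. (2022) are non-negative on a translated orthant, and their sum is not constant. Theorem 2 obtains countability, non-negativity and an exactly constant sum together, on all of $\mathbb R^d$.

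Among our tools, quadrature in the bandwidth was used for Matérn kernels by Tronarp et al. (2018). The proof of Theorem 3 localizes the Phragmén–Lindelöf argument behind the uncertainty principle of Hardy (1933). The use of hypercontractivity in Theorem 5 follows the hashing lower bound of Motwani et al. (2007).

## 4. Conclusions and Open Questions

Subject to (6), the Gaussian is the only kernel of the form (3) whose exact LSDs must lose all confidence as the data fill space. This is a statement about exact decompositions with $k$ unrestricted. It does not compare the quality of approximate LSDs with small $k$.

Three quantitative questions remain. We do not know whether the rate in Theorem 3 is sharp, or whether some kernel has $c(\mathbb R^d)\ge e^{-O(d)}$. We also have not classified the mixtures that violate (6) but satisfy $\sum_j\sqrt{\mu_j}<\infty$.

## Appendix A. Proof of Proposition 1

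**Proof** Suppose finitely many $p_i\ge0$ satisfy $\sum p_i=1$ and $c\kappa=\sum b_ip_i^{\otimes2}$, with $0<b_i\le1$. Splitting each $\sqrt{b_i}\,p_i$ into factors with sum $p_i$ gives a finite LSD with scale $c$. We use this in (a) and (b).

(a) On $X$, the pair $(\gamma_{t,u},(4\pi t)^{d/2}\gamma_{t,u}^{\otimes2})$ integrates to $(1,\kappa)$ against $du\,\mu(dt)$. In finite dimensions, an integral lies in the convex cone generated by the values of the integrand. Hence $\sum p_i=1$ and $\kappa=\sum b_ip_i^{\otimes2}$ for finitely many $p_i\ge0$ and $b_i>0$. Take $c=1/\max b_i$.

(b) We may assume that $X$ is finite. For some $N_0$, the first $N_0$ pairs $(p_a,p_a^{\otimes2})$ span all the others. For $N\ge N_0$, the sum of the pairs with $a>N$ equals $\sum_{a\le N_0}\eta_a(p_a,p_a^{\otimes2})$, with coefficients $\eta_a$ that tend to zero as $N\to\infty$. Set $\eta_a=0$ for $a>N_0$, and $p'_a=(1+\eta_a)p_a$ for $a\le N$. Then $\sum p'_a=1$ and

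$$c'\kappa=\sum_{a\le N}\frac{c'}{c(1+\eta_a)}(p'_a)^{\otimes2}.$$

For any $0<c'<c$, these coefficients lie in $(0,1]$ when $N$ is large.

(c) Let $x_1,x_2,\dots$ be dense in $X$. For each $n$, scaling down an LSD gives a map satisfying (5) on $x_1,\dots,x_n$. Order its clusters by listing, for $s=1,\dots,n$ in turn, those not yet listed among the $s$ largest at each of $x_1,\dots,x_s$, and then the rest. For $n\ge s\ge i$, the entries at $x_i$ after position $s^3$ are at most $1/s$, so their squares sum to at most $1/s$.

A diagonal subsequence therefore converges in $\ell_2$ at every $x_i$. The limit satisfies (5) by Fatou's lemma. Since $\|p(x)-p(y)\|_2^2=2c(1-\kappa(x,y))$, it extends continuously to the closure, where (5) persists. ■

## Appendix B. Proofs of Lemmas 6, 7 and 8

**Proof of Lemma 6** Put $r=|u-v|$. Fix $j$, let $\tau=2^{-j}s_*$, and replace $\omega$ on $(\tau,2\tau]$ by its $N$-point Gauss quadrature. If this part of $\omega$ has at most $N$ support points, keep it as it is.

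The quadrature has positive weights of total mass $\omega_j$. For a function $\varphi$, the integral minus the quadrature equals $\varphi^{(2N)}(\xi)\|\pi_N\|^2/(2N)!$ for some $\xi\in[\tau,2\tau]$, where $\pi_N$ is the monic polynomial of degree $N$ with least $L^2$ norm (Davis and Rabinowitz, 1984). Comparison with $(s-3\tau/2)^N$ gives $\|\pi_N\|^2\le\omega_j(\tau/2)^{2N}$. So for $\varphi(s)=e^{-sr^2}$ the error is non-negative and at most

$$\omega_j\frac{(\tau r^2/2)^{2N}}{(2N)!}e^{-\tau r^2}\le\omega_j(2/3)^{2N}e^{-\tau r^2/4}.$$

For each node $s$, and $w\in(h/\sqrt s)\mathbb Z^d$, let $\chi_w(u)=(4h^2/\pi)^{d/4}e^{-2s|u-w|^2}$. Poisson summation gives

$$\sum_w\chi_w(u)\chi_w(v)=e^{-sr^2}\sum_{l\in\mathbb Z^d}e^{-\pi^2|l|^2/4h^2}\cos\frac{\pi\sqrt s\;l\cdot(u+v)}h.$$

Take $h=1/(C_d\sqrt N)$, so that the last series is within $e^{-N}$ of $1$. Then $\sum_w\chi_w\le CN^{d/4}$. Replace $e^{-sr^2}$ by $(1-e^{-N})\sum_w\chi_w^{\otimes2}$, which lies between $(1-2e^{-N})e^{-sr^2}$ and $e^{-sr^2}$.

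The total error for this $j$ is non-negative and at most

$$3\omega_j2^{-N}e^{-\tau r^2/4}\le C\omega_j2^{6dj-N}(1+r)^{-12d}.$$

By Cauchy–Schwarz over the nodes, the factors sum to at most $C\sqrt{\omega_j}\,N^{1/2+d/4}$. Choose $N=N_0+6dj$ with $N_0$ large, and sum over $j$. ■

**Proof of Lemma 7** Assume $\nu\ne0$. Let $V_l$ be the real polynomials of degree at most $l$ in each variable, and let $\Pi_l$ be the orthogonal projection onto their image in $L^2(\nu)$. Write $F_x(\theta)=f_\theta(x)$. Chebyshev coefficients of bounded holomorphic functions decay geometrically (Trefethen, 2013, Theorem 8.1, applied in each variable). So there are $P_{x,l}\in V_l$ with

$$\sup_\Theta|F_x-P_{x,l}|\le C_0e^{-\sigma l}\Phi(x). \tag{7}$$

By Carathéodory's theorem, there are $J\le(2N+1)^q$ nodes $\theta_i\in\Theta$ and weights $w_i>0$ that integrate $V_{2N}$ exactly against $\nu$ (a Tchakaloff cubature). Define $g_i(x)=\sqrt{w_i}\,(\Pi_NF_x)(\theta_i)$. Exactness shows that this is well defined and that

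$$\sum_ig_i(x)g_i(y)=\langle\Pi_NF_x,\Pi_NF_y\rangle.$$

It also gives $\sqrt{w_i}\,|(\Pi_NF_x-P_{x,N})(\theta_i)|\le\|F_x-P_{x,N}\|_{L^2(\nu)}$. With (7), this yields

$$|g_i-\sqrt{w_i}f_{\theta_i}|\le\beta\Phi,\qquad\beta=2C_0\sqrt m\,e^{-\sigma N}.$$

Take $\beta_i=\beta$ and $\alpha_i=\sqrt{w_i}+\beta$. Then

$$\sum_i\alpha_i\le\sqrt{Jm}+J\beta\le C\sqrt m\,N^{q/2},$$

$$\sum_i\sqrt{\alpha_i\beta_i}\le\Big(J\beta\sum_i\alpha_i\Big)^{1/2}\le C\sqrt m\,e^{-\sigma N/3}.$$

For each $l\ge N$, choose an orthonormal basis of $V_{l+1}\ominus V_l$ in $L^2(\nu)$. It has at most $(l+2)^q$ elements. For each element $\psi$, add the function $g(x)=\langle F_x,\psi\rangle$ to the family. By (7), both of its bounds can be taken to be $C_0\sqrt m\,e^{-\sigma l}$, and these total at most $C\sqrt m\,e^{-\sigma N/3}$.

Polynomials are dense in $L^2(\nu)$, so Parseval's identity shows that the whole family represents $\langle F_x,F_y\rangle$. Rename $\sigma/3$ as $\sigma$. ■

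**Proof of Lemma 8** Dividing all functions by $\Phi$, we may assume $\Phi=1$. If $-\beta\le g\le\alpha$ with $0<\beta\le\alpha$, then

$$g^{\otimes2}+\alpha\beta=\frac\alpha{\alpha+\beta}(g+\beta)^{\otimes2}+\frac\beta{\alpha+\beta}(\alpha-g)^{\otimes2}. \tag{8}$$

The two factors on the right take values in $[0,2\alpha]$. Their sum is $\vartheta g$ plus a constant at most $\sqrt{2\alpha\beta}$, where $\vartheta=(\sqrt\alpha-\sqrt\beta)/\sqrt{\alpha+\beta}\in[0,1]$.

Apply (8) to every $g_i$. For some constant $b\le\varepsilon^2$, we obtain a factorization $(f_i)$ of $A+b$ with

$$\sum_if_i\le M':=M+2\varepsilon,\qquad\sum_i\sup f_i<\infty.$$

It remains to make the sum constant. Fix $N$ and $\eta\in(0,1)$. Put $S=\sum_{i\le N}f_i$ and $\zeta=\sqrt{(2\eta-\eta^2)/N}$, so that

$$\sum_{i\le N}f_i^{\otimes2}=\sum_{i\le N}(f_i-\eta S/N)^{\otimes2}+(\zeta S)^{\otimes2}.$$

Apply (8) again:

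- to each $f_i-\eta S/N$ with $i\le N$, using $(\alpha,\beta)=(M',\eta M')$;
- to $\zeta S$, using $\alpha=\beta=\zeta M'$;
- to each nonzero $f_i$ with $i>N$, using $\alpha=\beta=\sup f_i$.

The first group shares one value of $\vartheta$, and the other two have $\vartheta=0$. We thus obtain a factorization of $A+b+b'$ with sum $\vartheta(1-\eta)S+b''$. The constants $b',b''$ can be made arbitrarily small by taking $N$ large and then $\eta$ small. Arrange that $b'<\varepsilon^2$ and $b''<\varepsilon/2$.

One of the factors is $\zeta(M'-S)/\sqrt2$. Split it to add $\vartheta(1-\eta)(M'-S)$ to the sum, which becomes a constant at most $M'+b''$. Next add the constant factor $(2\varepsilon^2-b-b')^{1/2}\in(0,\sqrt2\varepsilon]$. The sum is now a constant below $M+4\varepsilon$, and splitting this last factor raises it to that value. ■

## Appendix C. Proof of Theorem 2

**Proof** Proposition 1(b) shows that (ii) implies (iii). After rescaling, Theorem 3 shows that (iii) implies (i). We prove that (i) implies (ii).

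Since $\mu$ is not a point mass, there are $0<t_0<t_1<\dots<t_5$ with $\mu([t_0,t_1])>0$ and $\mu([t_4,t_5])>0$. Constants may depend on $d$, $\mu$ and these numbers. Put

$$\rho(dt)=(4\pi t)^{d/2}\mu(dt),\qquad I=[t_0,t_1],\qquad\delta=\rho(I)>0.$$

Let $H_t$ be convolution with $\gamma_{t,0}$, acting on kernels in both variables, and let $H_0$ be the identity. Write $H=H_{t_1}$. Applying $H$ to a factorization with sum $S$ gives one with sum $HS$. By (2), $\kappa=B+HW$, where

$$B=\int_{t\le t_2}\int\gamma_{t,u}^{\otimes2}\,du\,\rho(dt),\qquad W(u,v)=\int_{t>t_2}\Big(\frac t{t-t_1}\Big)^{d/2}e^{-|u-v|^2/4(t-t_1)}\mu(dt).$$

*The wide components.* For $t>t_2$ the ratio $t/(t-t_1)$ is bounded, so (6) implies the hypothesis of Lemma 6. Set aside a small positive multiple of the part of $W$ with $t\in[t_4,t_5]$, and apply the lemma to the rest with small $\eta$. This gives $W=W_0+R_0$, where $W_0$ has a factorization with bounded sum $S_0$. The kernel $R_0$ is symmetric and, for some $b>0$,

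$$b\,e^{-|u-v|^2/4(t_4-t_1)}\le R_0(u,v)\le C(1+|u-v|)^{-12d},\qquad\int R_0(u,v)\,dv\le\delta. \tag{9}$$

*Absorbing an error.* Let $R$ be any symmetric measurable kernel with $0\le R\le R_0$. It will be chosen at the end, and all bounds until then are independent of it.

For $t\in I$, put $R_t=H_{t_1-t}R$. This kernel satisfies both upper bounds in (9), with a larger $C$, and $HR=H_tR_t$. Define $w(t,u)=1-\delta^{-1}\int R_t(u,v)\,dv$ for $t\in I$, and $w(t,u)=1$ otherwise. Then $0\le w\le1$. Expanding the square verifies that

$$
\begin{aligned}
B+HR={}&\frac1{2\delta}\int_I\iint R_t(u,v)\,(\gamma_{t,u}+\gamma_{t,v})^{\otimes2}\,du\,dv\,\rho(dt)\\
&+\int_{t\le t_2}\int w(t,u)\,\gamma_{t,u}^{\otimes2}\,du\,\rho(dt).
\end{aligned}\tag{10}
$$

For $z,z'\in\mathbb Z^d$, let $Q_z=z+[0,1)^d$ and $\Phi_{z,z'}=\gamma_{t_3,z}+\gamma_{t_3,z'}$. Fix $\varepsilon\in(0,1)$. We cut both terms of (10) into controlled pieces, using the following bound. If $(t,u)$ lies in a small enough complex neighborhood of a compact subset of $(0,t_2]\times[0,1]^d$, then

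$$\big|e^{-(x-u)\cdot(x-u)/2t}\big|\le Ce^{-|x|^2/2t_3}\qquad(x\in\mathbb R^d). \tag{11}$$

This holds because $\operatorname{Re}(1/t)-1/t_3$ is bounded below by a positive constant there.

*The first term.* Let $A_{z,z'}$ be the part with $u\in Q_z$ and $v\in Q_{z'}$, and put $l=z-z'$. Its measure has mass at most $C(1+|l|)^{-12d}$. By (11), Lemma 7 applies with $\theta=(t,u-z,v-z')$, $q=2d+1$ and a constant multiple of $\Phi_{z,z'}$. Take $N=\lceil C_\varepsilon(1+|l|^3)\rceil$. Then $A_{z,z'}$ is $(M_l,\varepsilon e^{-|l|^3})$-controlled by $\Phi_{z,z'}$, where

$$M_l=C'_\varepsilon(1+|l|)^{-6d+3(2d+1)/2}=C'_\varepsilon(1+|l|)^{-3d+3/2}.$$

Since $3d-3/2>d$, these numbers are summable over $\mathbb Z^d$.

*The second term.* For $j\ge0$, let $I_j=(4^{-j-1}t_2,4^{-j}t_2]$, and let $A_z^{(j)}$ be the part with $t\in I_j$ and $u\in Q_z$. It is the integral of $(e^{-|\cdot-u|^2/2t})^{\otimes2}$ against $w(t,u)(\pi t)^{-d/2}du\,\mu(dt)$.

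Divide $Q_z$ into $2^{jd}$ cubes of side $2^{-j}$, with corners $y$. Each carries mass at most $C\mu(I_j)$. On each cube, apply Lemma 7 with $\theta=(4^jt,2^j(u-y))$, which ranges over a fixed box. By (11), the controlling function can be taken to be $Ce^{-4^j|x-y|^2/2t_3}$. Moreover,

$$\sum_ye^{-4^j|x-y|^2/2t_3}\le C\Phi_{z,z}(x).$$

This is immediate for $j=0$. For $j\ge1$, each term is at most $e^{-4^j|x-y|^2/4t_3}e^{-|x-y|^2/t_3}$. The first factors have uniformly bounded sum, and the second is handled by $2|x-y|^2\ge|x-z|^2-2d$.

Combining the cubes, $A_z^{(j)}$ is $(C\sqrt{\mu(I_j)}N^{(d+1)/2},\,C2^{jd}e^{-\sigma N})$-controlled by $\Phi_{z,z}$. With $N=\lceil C_\varepsilon(1+j)\rceil$, it is $(M^{(j)},\varepsilon2^{-j})$-controlled, where $\sum_jM^{(j)}<\infty$ by (6).

*Repair.* We have $\Phi_{z,z'}=H\xi_{z,z'}$, where $\xi_{z,z'}=\gamma_{\tau,z}+\gamma_{\tau,z'}$ and $\tau=t_3-t_1$. Apply Lemma 8 to every piece and add the results. This shows that

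$$B+HR+\varepsilon^2HE\quad\text{has a factorization with sum }HS_\varepsilon, \tag{12}$$

where

$$E=2\sum_{z,z'}e^{-2|z-z'|^3}\xi_{z,z'}^{\otimes2}+\frac83\sum_z\xi_{z,z}^{\otimes2},$$

$$S_\varepsilon=\sum_{z,z'}\big(M_{z-z'}+4\varepsilon e^{-|z-z'|^3}\big)\xi_{z,z'}+\sum_{z,j}\big(M^{(j)}+4\varepsilon2^{-j}\big)\xi_{z,z}.$$

The function $S_\varepsilon$ is bounded. Neither $E$ nor $S_\varepsilon$ depends on $R$.

*Choice of $R$.* Since $\tau<t_4-t_1$, for every $l\in\mathbb Z^d$ we have

$$\sum_z\gamma_{\tau,z}(u)\gamma_{\tau,z+l}(v)\le Ce^{-|u-v+l|^2/4\tau}\le Ce^{C|l|^2}e^{-|u-v|^2/4(t_4-t_1)}.$$

Hence $E\le CR_0$ by (9). Fix $\varepsilon$ so that $\varepsilon^2E\le R_0/2$.

Choose a constant $\Lambda>\sup(S_0+S_\varepsilon)$, and put $T=\Lambda-S_0-S_\varepsilon$. For a positive integer $m$, the kernel

$$D=\frac1m\sum_z(T\mathbf 1_{Q_z})^{\otimes2}$$

has a factorization with sum $T$, consisting of $m$ copies of each $T\mathbf 1_{Q_z}/m$. It is at most $\Lambda^2/m$ and vanishes when $|u-v|>\sqrt d$. So $D\le R_0/2$ for large $m$, by (9).

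We may now take $R=R_0-\varepsilon^2E-D$ in (12). Then

$$\kappa=HW_0+(B+HR+\varepsilon^2HE)+HD$$

has a factorization with sum $H(S_0+S_\varepsilon+T)=\Lambda$. Dividing the factors by $\Lambda$ gives an LSD on $\mathbb R^d$ with scale $\Lambda^{-2}$. ■

## Appendix D. Proof of Theorem 3

**Proof** We first show that if $F$ is entire, $|F(\zeta)|\le e^{2(\operatorname{Re}\zeta)^2}$ everywhere, and $|F|\le1$ on $[-L',L']$, then

$$\log|F(\zeta)|\le\frac{64|\zeta|^2}{4+\log(L'/|\zeta|)}\qquad(0<|\zeta|\le L'). \tag{13}$$

By reflection it suffices to treat the first quadrant. Write $\zeta=re^{i\theta}$ and $\ell=4+\log(L'/r)$. On $\Omega=\{0<r<L',\ 0<\theta<\pi/2-3/\ell\}$, consider the harmonic function

$$h(\zeta)=\operatorname{Im}\frac{\zeta^2}{4-i+\log(L'/\zeta)}=r^2\,\frac{\ell\sin2\theta+(1+\theta)\cos2\theta}{\ell^2+(1+\theta)^2}.$$

For $\theta\le\pi/4$ the numerator of the last fraction is at least $1$. On the rest of $\Omega$ it is at least $\ell\sin(6/\ell)-1-\pi/2\ge12/\pi-1-\pi/2>1$. The denominator is at most $2\ell^2$. Thus $64h\ge32r^2/\ell^2$ on $\overline\Omega$, with both sides vanishing at the origin.

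We compare this with $\log|F|$ on the boundary:

- on the real segment, $\log|F|\le0$;
- on the arc $r=L'$, $\log|F|\le2r^2=32r^2/\ell^2$;
- wherever $\theta\ge\pi/2-3/\ell$, $\log|F|\le18r^2/\ell^2$.

The maximum principle gives $\log|F|\le64h\le64r^2/\ell$ in $\Omega$. The third bound covers the rest of the quarter disc, so (13) holds.

Now center the ball at the origin. Let $0<c<c(X)$, take $p$ from Proposition 1(c), and put $f=p/\sqrt c$. The functions $\omega\mapsto e^{i\omega\cdot x}$ with $|x|\le L$ span a dense subspace of $L^2(N(0,I_d))$, and their inner products are $\kappa(x,y)$. So there is a linear isometry $U$ from that space into complex $\ell_2$ with $Ue^{i\omega\cdot x}=f(x)$.

The formula $f(z)=Ue^{i\omega\cdot z}$ extends $f$ holomorphically to $\mathbb C^d$, with $f(\bar z)=\overline{f(z)}$ and $\|f(x+iy)\|_2=e^{|y|^2}$. Let $e_a$ be the standard basis of $\ell_2$. Plancherel's theorem in $x$, followed by a Gaussian integral in $y$, gives

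$$\iint|f_a(x+iy)|^2e^{-2|y|^2}dx\,dy=\pi^d\|U^*e_a\|^2\le\pi^d. \tag{14}$$

Let $J=\{a:f_a(0)\ge\sqrt c/2\}$. Since $\|f(0)\|_1\le c^{-1/2}$, we have $|J|\le2/c$ and $\sum_{a\in J}f_a(0)^2\ge1/2$. For $|x|\le1/4$ and a real unit vector $v$, define

$$F(\zeta)=e^{2\zeta^2}\sum_{a\in J}f_a(x+\zeta v)f_a(x-\zeta v).$$

Because $\|f(x)-f(0)\|_2\le|x|$, we have $F(0)\ge(2^{-1/2}-1/4)^2>1/5$. Cauchy–Schwarz gives $|F(\zeta)|\le e^{2(\operatorname{Re}\zeta)^2}$. For real $|\zeta|\le L-1$, non-negativity gives

$$0\le F(\zeta)\le e^{2\zeta^2}\kappa(x+\zeta v,x-\zeta v)=1.$$

By (13), $F$ is bounded by an absolute constant on $|\zeta|\le\sqrt{\log L}$. The Schwarz lemma then gives $|F(\zeta)-F(0)|\le1/10$ for $|\zeta|\le\sigma\sqrt{\log L}$, with an absolute $\sigma>0$. Taking $\zeta$ imaginary, we obtain

$$\sum_{a\in J}|f_a(x+iy)|^2e^{-2|y|^2}\ge\frac1{10}\qquad\big(|x|\le\tfrac14,\ |y|\le\sigma\sqrt{\log L}\big).$$

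Integrating over this region and using (14) gives $(\log L)^{d/2}\le C_d|J|\le2C_d/c$. ■

## Appendix E. Proofs of Theorems 4 and 5

Both proofs use the following fact. If vectors $v_1,v_2,\dots\in\mathbb R^D$ satisfy $\sum_av_av_a^T\succeq\lambda I$, then

$$\sum_{a>D/2}\|v_a\|_2^2\ge\lambda D/2. \tag{15}$$

To see this, take the trace on the orthogonal complement of the first $\lfloor D/2\rfloor$ vectors.

**Proof of Theorem 4** Restricting to a line, we may assume $d=1$. Let $0<c<c(\mathbb R)$, and take $p$ from Proposition 1(c). Fix $J\in\mathbb Z$. Let $m_a$ be the mean of $p_a$ on $[0,2^J]$. Discard the clusters that vanish there and order the rest so that $m_1\ge m_2\ge\cdots$, padding with zeros if necessary. Note that $\sum m_a\le1$.

For an integer $s\ge1$, put $j=J-s$ and $D=2^s$. With the Haar function $h=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$, define

$$v_a=\Big(\int p_a(2^jx)h(x-i)\,dx\Big)_{0\le i<D}.$$

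Then $\|v_a\|_2\le\|v_a\|_1\le Dm_a$.

For $b\in\mathbb R^D$, let $\varphi=\sum_ib_ih(\cdot-i)$. Keeping only $t\in(4^j,4^{j+1}]$ in (3) and taking Fourier transforms gives

$$\sum_a(b^Tv_a)^2=c\iint\kappa(2^jx,2^jy)\varphi(x)\varphi(y)\,dx\,dy\ge\frac{c\mu_j}{C}\int_\pi^{3\pi}|\hat\varphi|^2\ge\frac{c\mu_j}{C'}\|b\|_2^2.$$

The last step uses that $|\hat h(\xi)|=4\sin^2(\xi/4)/|\xi|$ is bounded below on $[\pi,3\pi]$.

By (15), $c\mu_j\le CD\sum_{a>D/2}m_a^2$. Grouping the indices dyadically, we get

$$\sqrt{c\mu_{J-s}}\le C\,2^{s/2}\sum_{i\ge s-1}2^{i/2}m_{2^i}.$$

Summing over $s\ge1$ gives $\sqrt c\sum_{j<J}\sqrt{\mu_j}\le C'\sum_{i\ge0}2^im_{2^i}\le2C'$. Let $J\to\infty$. ■

**Proof of Theorem 5** Put $q_t=(1-e^{-r^2/4t})/2$, and choose $r$ so that $q_t=1/50$ at some point of the support of $\mu$. In terms of the Walsh characters $\chi_S$ of $\{0,r\}^d$,

$$\kappa=\sum_S\lambda_{|S|}\chi_S^{\otimes2},\qquad\lambda_l=\int q_t^l(1-q_t)^{d-l}\mu(dt).$$

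Take an LSD with scale $c$, and order its clusters by decreasing mean $m_a$, so that $m_a\le1/a$. Fix $1\le l\le d/36$, and let $D=\binom dl\ge36^l$. Let $v_a\in\mathbb R^D$ list the Walsh coefficients of $p_a$ of degree $l$. Then $\sum_av_av_a^T=c\lambda_lI$.

The hypercontractive inequality (Bonami, 1970) states that $\sum_S3^{-|S|}\hat g(S)^2\le\|g\|_{4/3}^2$ under the uniform measure. Since $0\le p_a\le1$, it gives $\|v_a\|_2^2\le3^lm_a^{3/2}$. By (15),

$$c\binom dl\lambda_l\le2\cdot3^l\sum_{a>D/2}m_a^{3/2}\le2\cdot3^l\sqrt{2/D}\le3\cdot2^{-l}.$$

The set of $t$ with $1/60<q_t<1/40$ has positive $\mu$-measure. By the law of large numbers for the binomial distribution, the sum of $\binom dl\lambda_l$ over $d/100\le l\le d/36$ is therefore bounded below by a positive constant for large $d$. Summing over these $l$ gives $c\le C2^{-d/100}$. The remaining values of $d$ are covered by $c\le1$. ■

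## References

R. Arora, M. R. Gupta, A. Kapila, and M. Fazel. Similarity-based clustering by left-stochastic matrix factorization. *JMLR*, 14, 2013.

M. Bachmayr, A. Cohen, and G. Migliorati. Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients. *J. Fourier Anal. Appl.*, 24, 2018.

A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 20, 1970.

K. Choromanski et al. Rethinking attention with Performers. *Proc. ICLR*, 2021.

P. J. Davis and P. Rabinowitz. *Methods of Numerical Integration*. Academic Press, 2nd edition, 1984.

G. H. Hardy. A theorem concerning Fourier transforms. *J. London Math. Soc.*, 8, 1933.

M. Kaykobad. On nonnegative factorization of matrices. *Linear Algebra Appl.*, 96, 1987.

V. Likhosherstov, K. Choromanski, A. Dubey, F. Liu, T. Sarlos, and A. Weller. Chefs' random tables: Non-trigonometric random features. arXiv:2205.15317, 2022.

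R. Motwani, A. Naor, and R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.*, 21, 2007.

F. Nie et al. On the global solution of soft k-means. arXiv:2212.03589, 2022.

I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 39, 1938.

L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

F. Tronarp and T. Karvonen. Orthonormal expansions for translation-invariant kernels. arXiv:2206.08648, 2024.

F. Tronarp, T. Karvonen, and S. Särkkä. Mixture representation of the Matérn class with applications in state space approximations and Bayesian quadrature. *Proc. IEEE MLSP*, 2018.
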